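\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Convex cost-to-go functions, stagewise independence\\ and the limits of scenario generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We characterize the Markov models, on open convex sets of states, for which every linear program with random right-hand side has cost-to-go functions that are jointly convex in the decision and the Markov state.
If all states have the same finite number of successors, this convexity forces the model to be a continuous recursion driven by finite stagewise-independent noise.
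Every integrable scalar convex model is a limit, in nested distance, of convex recursions driven by such noise.
In every dimension $d\ge2$, however, some convex model lies at positive nested distance from all $d$-dimensional convex models with finitely many successors per state.
For $d=3$, a Gaussian ARCH model has this property.
\end{abstract}

\tableofcontents

\section{Introduction}

The SDDP method~\cite{PP91,Sh11} solves multi-stage stochastic programs on trees far too large to be written down.
It can do so because a cut computed at one node is valid at all nodes of the same stage.
This is immediate when the data are stagewise independent (SWI), but inflows, demands and prices seldom are.
The usual remedy is to append the current value $\xi_t$ of the data to the state, and to build cuts in the decision and in $\xi_t$ together.
These cuts are valid only if the cost-to-go function is convex in both variables.

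The standard way to secure this convexity is to write $\xi_{t+1}$ as an affine function of $\xi_t$ with SWI coefficients~\cite{IM96,LS19}.
Nonlinear inflow models are linearized for this very purpose~\cite{STCS13}.
Affine dynamics are also the hypothesis of recent general treatments~\cite{PePe25}, and variants for monotone problems can be found in~\cite{Yee17}.
All these conditions are sufficient ones.
Our aim is to find what convexity actually demands of the data, and whether it can survive the passage to finitely many scenarios.

\subsection{Scenario generation that preserves convexity}

The quality of a scenario tree is measured by the nested distance~\cite{PP12}, and quantizing the conditional distributions one at a time yields trees with guaranteed error~\cite{PP26}.
Cabral and da Costa~\cite{CC17} showed that, between SWI processes and for a stagewise metric, this distance splits into one Wasserstein distance per stage.
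Scenario generation for SDDP then reduces to quantizing the noise of each stage.
Their application rests on two premises: that the approximation has to be SWI, and that the data can be rewritten in terms of SWI noise.
We examine both.

Call a Markov model \emph{convex} if it keeps the cost-to-go functions jointly convex for all linear programs with random right-hand side, the states ranging over open convex sets.
Theorem~\ref{thm:coupling} characterizes these models by couplings.
Our main results are the following.
\begin{itemize}
\item \emph{Stagewise independence is necessary.}
If every state has exactly $N$ successors, convexity forces the branch probabilities to be independent of the state.
No regularity is assumed.
We also determine exactly how the successors may move with the state (Theorem~\ref{thm:swi}).
\item \emph{All convex models can be discretized convexly if and only if the dimension is one.}
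Every integrable scalar convex model is a limit, in nested distance, of convex recursions with finite SWI noise (Theorem~\ref{thm:scalar}).
In every dimension $d\ge2$, some three-stage convex model is at positive distance from all $d$-dimensional convex models with finitely many successors per state, however these are chosen and however many they are (Theorem~\ref{thm:main}).
\item \emph{The obstruction occurs in a standard family of time series.}
We characterize the convex Gaussian transitions (Theorem~\ref{thm:gauss}), and find among them a three-dimensional ARCH model that cannot be discretized in this sense (Theorem~\ref{thm:arch}).
\end{itemize}
The necessity of SWI and both impossibility results remain true if the finite model is only required to be convex for programs with free disposal, such as reservoirs with free spillage.

Two restrictions should be kept in mind.
We ask for convexity over a class of programs, so one particular program may be convex under a model that we reject.
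We also keep the state variables fixed.
Adding auxiliary states, or storing separate cuts for each state of a Markov chain~\cite{LS19}, is outside our setting.

In the scalar case, the coupling property of Theorem~\ref{thm:coupling} is essentially the \emph{stochastic linearity in midpoint} of Feng and Shanthikumar~\cite{FS18}, who used it to obtain concavity in inventory problems.
We claim no novelty for its sufficiency, and the scalar criterion of Lemma~\ref{lem:scalar} is close to their work.
Sufficient conditions for ARCH models to propagate convexity appear in~\cite{JP22}.
The velocity fields that we attach to a family of measures come from optimal transport, see~\cite{AGS08} and, for several parameters,~\cite{La19}.
To our knowledge, the necessity of SWI and the obstruction to discretization are new.

\subsection{Organization}

Section~\ref{sec:convex} defines convex transitions and describes them by couplings.
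In section~\ref{sec:swi}, we derive a second-order inequality and deduce that finite branching implies stagewise independence.
The scalar case, where discretization always succeeds, is treated in section~\ref{sec:scalar}.

Section~\ref{sec:higher} turns to higher dimensions.
We find linear inequalities that hold for all limits of finite convex transitions, and then build a convex transition that violates one of them.
Section~\ref{sec:example} applies the same inequalities to Gaussian ARCH models.

\section{Convex transitions and the nested distance}
\label{sec:convex}

\subsection{Models and their distance}

Let $\Xi\subset\R^n$ be open and convex.
A \emph{transition} $K$ assigns to each $\xi\in\Xi$ a probability $K(\xi)$ on $\R^d$ with finite first moment.
It is \emph{finite} if each $K(\xi)$ has finite support, whose points are the \emph{successors} of $\xi$.
Their number need not be bounded.
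We write
\[
Kf(\xi)=\int f(y)\,K(\xi,dy),\qquad K\varphi(x,\xi)=\int\varphi(x,y)\,K(\xi,dy).
\]

A \emph{model} in dimension $d$ consists of open convex sets $\Xi_1,\dots,\Xi_T\subset\R^d$, a point $\xi_1\in\Xi_1$, and measurable transitions $K_t$ on $\Xi_t$, carried by $\Xi_{t+1}$.
It defines a Markov process $(\xi_t)$, which we assume integrable.
The \emph{nested distance} of order $p\ge1$ between two models is given by
\[
\mathbf d_p(P,Q)^p=\inf\ \E\sum_{t=1}^T|\xi_t-\zeta_t|^p .
\]
The infimum is over the joint laws under which, given the past of both processes up to stage $t$, each of $\xi_{t+1}$ and $\zeta_{t+1}$ follows its own transition.
Since $\mathbf d_1\le T^{1-1/p}\mathbf d_p$, a positive lower bound for $\mathbf d_1$ gives one for every order.

We denote by $W_1$ the Wasserstein distance of order one.
We write $X\cx Y$, for random vectors or their laws, if $\E f(X)\le\E f(Y)$ for all convex $f$.

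\subsection{Convex transitions}

A function is \emph{polyhedral} if it is the maximum of finitely many affine functions.
A polyhedral $\varphi(x,y)$, with $x\in\R$ and $y\in\R^d$, is the optimal value of a linear program
\[
\min\{\vartheta:\ \vartheta\ge a_jx+\ip{b_j}{y}+c_j\text{ for all }j\}
\]
whose right-hand side depends on the previous decision $x$ and on the data $y$.
Then $K\varphi$ is the corresponding expected cost-to-go function.

We say that $K$ is \emph{convex} if $K\varphi$ is convex on $\R\times\Xi$ for all polyhedral $\varphi$.
We say that $K$ is \emph{monotone-convex} if this holds whenever all the $b_j$ have nonpositive coordinates.
This weaker property corresponds to free disposal, where more resources never increase the cost.
A model is convex if all its transitions are.

\begin{lemma}\label{lem:lines}
A transition $K$ is convex if and only if
\begin{equation}\label{eq:line}
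s\mapsto\int\varphi(s,y)\,K(\xi+sh,dy)
\end{equation}
is convex for all $\xi\in\Xi$, $h\in\R^n$ and polyhedral $\varphi$.
In that case, $K\varphi$ is convex, with values in $(-\infty,\infty]$, for every $m$ and every $\varphi$ on $\R^m\times\R^d$ that is a supremum of countably many affine functions.
The same holds for monotone-convex transitions, with affine functions that are nonincreasing in $y$.
\end{lemma}

\begin{proof}
The function~\eqref{eq:line} is the restriction of $K\varphi$ to a line.
Conversely, the restriction of $K\varphi$ to any line $(x+sv,\xi+sh)$ of $\R^m\times\Xi$ has the form~\eqref{eq:line}, with integrand $\varphi(x+sv,y)$.
Countable suprema follow by monotone convergence.
\end{proof}

A finite convex function on an open convex set is such a supremum.
So, for a convex model and jointly convex stage costs $c_t$, backward induction in
\[
V_t(x,\xi)=\inf_{x'}\big\{c_t(x,x',\xi)+K_tV_{t+1}(x',\xi)\big\}
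\]
shows that all cost-to-go functions are jointly convex, provided they are finite.

The decision variable matters in the definition.
For $K(\xi)=(1-\xi)\delta_0+\xi\delta_1$ on $(0,1)$, every $Kf$ is affine.
Yet $\varphi(x,y)=|x-y|$ gives the saddle $K\varphi=x+\xi-2x\xi$ for $x\in[0,1]$.

\subsection{A description by couplings}

\begin{thm}\label{thm:coupling}
A transition $K$ is convex if and only if, for all $\xi^0,\xi^1\in\Xi$ and $\lambda\in(0,1)$, there is a coupling $(Y_0,Y_1)$ of $K(\xi^0)$ and $K(\xi^1)$ such that
\begin{equation}\label{eq:coupling}
K\big((1-\lambda)\xi^0+\lambda\xi^1\big)\cx(1-\lambda)Y_0+\lambda Y_1 .
\end{equation}
\end{thm}

\begin{proof}
Denote the two averages by $\xi^\lambda$ and $\bar Y$.
If~\eqref{eq:coupling} holds, then
\[
K\varphi(\lambda,\xi^\lambda)\le\E\varphi(\lambda,\bar Y)\le(1-\lambda)\E\varphi(0,Y_0)+\lambda\E\varphi(1,Y_1)
\]
for all polyhedral $\varphi$, and Lemma~\ref{lem:lines} applies.

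Now let $K$ be convex and let $f=\max_j\ell_j$ be polyhedral on $\R^d$.
Suppose that $f_0,f_1$ are real-valued, integrable for $K(\xi^0)$ and $K(\xi^1)$ respectively, and satisfy
\[
(1-\lambda)f_0(y_0)+\lambda f_1(y_1)\ge f\big((1-\lambda)y_0+\lambda y_1\big)\quad\text{for all }y_0,y_1 .
\]
Then $\alpha_j=\inf(f_0-\ell_j)$ and $\beta_j=\inf(f_1-\ell_j)$ are finite, and $(1-\lambda)\alpha_j+\lambda\beta_j\ge0$.
So the polyhedral function
\[
\varphi(s,y)=\max_j\big\{\ell_j(y)+(1-s/\lambda)\alpha_j\big\}
\]
satisfies $\varphi(0,\cdot)\le f_0$, $\varphi(1,\cdot)\le f_1$ and $\varphi(\lambda,\cdot)=f$.
Convexity of $K\varphi$ gives
\[
Kf(\xi^\lambda)\le(1-\lambda)Kf_0(\xi^0)+\lambda Kf_1(\xi^1).
\]
By Kantorovich duality~\cite[Theorem 5.10]{Vi09}, the infimum of the right-hand side is $\max_\pi\E_\pi f(\bar Y)$, where $\pi$ ranges over the couplings.

The couplings form a compact convex set on which $\E_\pi f(\bar Y)$ is continuous, and the polyhedral functions form a convex cone.
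By the minimax theorem, a single $\pi$ satisfies $Kf(\xi^\lambda)\le\E_\pi f(\bar Y)$ for all polyhedral $f$.
Monotone convergence extends this to all convex $f$.
\end{proof}

For instance, consider the recursion
\begin{equation}\label{eq:recursion}
\xi'=A\xi+b+\sum_j\sigma_j(\xi)Z_j ,
\end{equation}
where the $\sigma_j\ge0$ are finitely many convex functions, $(A,b),Z_1,Z_2,\dots$ are independent and integrable, and the $Z_j$ are centered.
Using the same noise at both states gives~\eqref{eq:coupling}, because $\sigma Z_j\cx\sigma'Z_j$ for $0\le\sigma\le\sigma'$.
Any discretization of the noise that keeps independence and centering yields a convex transition again.
In general, though, the coupling in~\eqref{eq:coupling} depends on the segment, and there is no single noise to discretize.

\section{Stagewise independence is necessary}
\label{sec:swi}

\subsection{A second-order inequality}

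Let $\C$ be the set of smooth, convex, Lipschitz functions on $\R^d$ that are nonincreasing in each coordinate.
It contains
\[
f_*(y)=\sum_i\log(1+e^{-y_i}),
\]
whose Hessian is positive definite and whose partial derivatives are negative.
If $K$ is monotone-convex and $f\in\C$, then $Kf$ is finite and convex.
For a convex function $u$, put
\[
\partial_h^2u(\xi)=\liminf_{s\to0}\frac{u(\xi+sh)+u(\xi-sh)-2u(\xi)}{s^2}.
\]
We call a state $\xi$ \emph{regular} if $Kf_*$ is differentiable at $\xi$ and $\partial_h^2Kf_*(\xi)$ is a finite limit for every $h$.
By Alexandrov's theorem, almost every state is regular.

\begin{lemma}\label{lem:key}
Let $K$ be monotone-convex and $g\in C_c^\infty(\R^d)$.
\begin{enumerate}
\item[(i)] $Kg$ is locally Lipschitz, and differentiable at every regular state.
\item[(ii)] Let $f\in\C$, $\varepsilon>0$ and $H=D^2(f+\varepsilon f_*)$. At every regular state,
\[
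2\,\partial_hKg\le\partial_h^2Kf+\varepsilon\,\partial_h^2Kf_*+K\ip{\nabla g}{H^{-1}\nabla g}.
\]
\item[(iii)] If $\xi$ is regular and $\nabla g=0$ on the support of $K(\xi)$, then $\nabla Kg(\xi)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $M$, both $Mf_*+g$ and $Mf_*-g$ belong to $\C$.
So $MKf_*\pm Kg$ are convex, hence locally Lipschitz.
If the sum of two finite convex functions is differentiable at a point, so is each of them.
This proves (i).

For (ii), fix $\delta>0$, set $c=\ip{\nabla g}{H^{-1}\nabla g}+\delta$, and consider
\[
\varphi(s,y)=f(y)+\varepsilon f_*(y)-s\,g(y)+\tfrac12s^2c(y).
\]
At $s=0$, its Hessian in $(s,y)$ is
\[
\begin{pmatrix}c&-\nabla g^\top\\-\nabla g&H\end{pmatrix},
\]
which is positive definite, and its partial derivatives in $y$ are negative.
On the compact support of $g$, both properties persist for $|s|$ less than some $s_0>0$.
Outside this support they hold for all $s$, since there $\varphi=f+\varepsilon f_*+\delta s^2/2$.

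So, on the slab $|s|<s_0$, $\varphi$ is a countable supremum of affine functions that are nonincreasing in $y$.
By Lemma~\ref{lem:lines}, the function $u(s)$ in~\eqref{eq:line} is convex near $0$.
Dividing $u(s)+u(-s)-2u(0)\ge0$ by $s^2$, and letting $s\to0$ with the help of (i), we get
\[
\partial_h^2Kf+\varepsilon\,\partial_h^2Kf_*-2\,\partial_hKg+Kc\ge0 .
\]
Now let $\delta\to0$.

For (iii), apply (ii) with $f=0$, $\varepsilon=1$ and $Mg$ in place of $g$.
This gives $2M\partial_hKg\le\partial_h^2Kf_*<\infty$ for all $M\in\R$.
\end{proof}

By (i), monotone-convex transitions are weakly continuous.
Convex ones are continuous for $W_1$, since $\int|y|\,K(\xi,dy)$ is also convex, hence continuous.

\subsection{Transitions with $N$ successors}

Part (iii) of the lemma says that probability can be transported as the state changes, but cannot jump across a gap.
For finite transitions, this leads to a complete description.

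\begin{thm}\label{thm:swi}
Suppose that every state of $\Xi$ has exactly $N$ successors.
Then $K$ is convex (respectively, monotone-convex) if and only if the following two conditions hold.
\begin{enumerate}
\item[(a)] There are constants $p_k>0$ and continuous maps $F_k:\Xi\to\R^d$ such that
\[
K(\xi)=\sum_{k=1}^Np_k\,\delta_{F_k(\xi)} .
\]
\item[(b)] $Kf$ is convex for every polyhedral (respectively, nonincreasing polyhedral) function $f$ of $y$ alone.
\end{enumerate}
In the convex case, if (a) holds with $F_k$ of class $C^2$, then (b) is equivalent to the feasibility, for all $\xi$ and $h$, of the linear system
\begin{equation}\label{eq:flow}
p_k\,\partial_h^2F_k=\sum_lw_{kl}(F_k-F_l),\qquad \sum_lw_{kl}=\sum_lw_{lk},\qquad w_{kl}\ge0 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Necessity.}
Condition (b) is a special case of the definition.
For (a), fix a state and surround its successors by small balls with disjoint closures.
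By weak continuity, each ball has positive mass at all nearby states, so it contains exactly one successor.
Shrinking the balls shows that this successor moves continuously.

The mass of the $k$-th ball is $Kg$, where $g\in C_c^\infty$ equals $1$ on this ball and $0$ on the others.
By Lemma~\ref{lem:key}, near the chosen state $Kg$ is Lipschitz, with zero gradient almost everywhere.
So the masses are locally constant.
Finally, the pairs formed by a state and one of its successors make up an $N$-sheeted covering of $\Xi$.
As $\Xi$ is convex, the covering is trivial, which gives the maps $F_k$.

\emph{Sufficiency.}
Take a polyhedral $\varphi$, nonincreasing in $y$ in the monotone case.
Write $F_k(s)$ for $F_k(\xi+sh)$, and put
\[
\varphi_\varepsilon=\varphi+\varepsilon f_*,\qquad u(s)=\sum_kp_k\,\varphi_\varepsilon(s,F_k(s)).
\]
Fix $s_0$, and let $\ell_k(y)+a_k(s-s_0)$ be an affine minorant of $\varphi_\varepsilon$ that touches it at $(s_0,F_k(s_0))$.
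Since $\varphi_\varepsilon$ is strictly convex in $y$, the function $f=\max_k\ell_k$ equals $\ell_k$ near $F_k(s_0)$.
Hence, for $s$ near $s_0$,
\[
u(s)\ge Kf(\xi+sh)+(s-s_0)\sum_kp_ka_k ,
\]
with equality at $s_0$.
In the monotone case $f$ is nonincreasing, so in both cases the right-hand side is convex by (b).
Thus the continuous function $u$ has a local supporting line at every point, and is convex.
Let $\varepsilon\to0$ and apply Lemma~\ref{lem:lines}.

\emph{The linear system.}
Call $(v_k,\gamma_k)\in\R\times\R^d$, $k=1,\dots,N$, \emph{admissible} at $\xi$ if
\[
v_l-v_k-\ip{\gamma_k}{F_l-F_k}\ge0\quad\text{for all }k\ne l .
\]
We claim that (b) holds if and only if $\sum_kp_k\ip{\gamma_k}{\partial_h^2F_k}\ge0$ for all $\xi$, $h$ and admissible data.

Assume (b).
Adding the values and gradients of $\varepsilon|y|^2$ and letting $\varepsilon\to0$, we may suppose that the admissibility inequalities are strict.
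For $f(y)=\max_k\{v_k+\ip{\gamma_k}{y-F_k(\xi)}\}$, the convex function $Kf$ then equals $\sum_kp_k\ip{\gamma_k}{F_k}$ plus a constant near $\xi$, and the inequality follows.
Conversely, the values and gradients of a smooth convex $f$ are admissible, so the chain rule gives $\partial_h^2Kf\ge0$.
Mollification yields (b), which proves the claim.

By Farkas' lemma, the inequality holds for all admissible data if and only if~\eqref{eq:flow} is feasible, the $w_{kl}$ being the multipliers.
\end{proof}

Condition (a) says that $\xi_{t+1}=F_{\epsilon_{t+1}}(\xi_t)$, where the branch index $\epsilon_{t+1}$ is independent of the past.
Affine recursions are the case $w=0$ of~\eqref{eq:flow}, and the only nonlinearity allowed is an acceleration of the successors away from each other.
When the $F_k$ are differentiable, cuts are obtained by the chain rule, as in the affine case.
Indeed, if $(a_k,\gamma_k)$ is a subgradient of $\varphi$ at $(x,F_k(\xi))$, then $\sum_kp_k(a_k,DF_k(\xi)^\top\gamma_k)$ is the gradient of a minorant that touches the convex function $K\varphi$ at $(x,\xi)$.
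It is therefore a subgradient.

If $K$ is finite and monotone-convex but the number of successors varies, this number is lower semicontinuous.
By Baire's theorem it is locally constant on a dense open set, and Theorem~\ref{thm:swi} applies on every ball in that set.

\section{The scalar case}
\label{sec:scalar}

For $d=1$, let $q(\xi,\cdot)$ be the quantile function of $K(\xi)$, and put
\[
U(\xi,\alpha)=\int_\alpha^1q(\xi,a)\,da .
\]
This is $1-\alpha$ times the average value-at-risk at level $\alpha$.

\begin{lemma}\label{lem:scalar}
A transition from $\Xi\subset\R^n$ to $\R$ is convex if and only if its mean is affine and $U(\cdot,\alpha)$ is convex for every $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
If $K$ is convex, $\varphi=\pm y$ shows that the mean is affine.
Moreover, by~\cite{RU02},
\[
U(\xi,\alpha)=\min_x\int\big[(1-\alpha)x+(y-x)^+\big]\,K(\xi,dy),
\]
which is a partial minimum of a convex function.

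Conversely, couple $Y_0$ and $Y_1$ through the same uniform variable.
The quantile function of their average is the average of their quantile functions.
For equal means, the convex order is the order of the integrated quantiles~\cite[Theorem 3.A.5]{SS07}, so~\eqref{eq:coupling} holds.
\end{proof}

The criterion suggests averaging over quantile bands that do not move with the state:
\begin{equation}\label{eq:bands}
K^N(\xi)=\frac1N\sum_{k=1}^N\delta_{F_k(\xi)},\qquad F_k(\xi)=N\int_{(k-1)/N}^{k/N}q(\xi,a)\,da .
\end{equation}

\begin{thm}\label{thm:scalar}
Let $P$ be a convex model in dimension one, with $\E|\xi_t|^p<\infty$ for all $t$ and some $p\ge1$.
Let $P^N$ be obtained by applying~\eqref{eq:bands} at each stage.
Then $P^N$ is a convex model, given by a continuous recursion whose noise is SWI and uniform on $N$ values.
Moreover, $K_t^N(\xi)\cx K_t(\xi)$ for all $t$ and $\xi$, and $\mathbf d_p(P,P^N)\to0$.
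\end{thm}

\begin{proof}
The function $U$ associated with $K^N$ is the linear interpolation, in $\alpha$, of that of $K$ at the points $k/N$.
So it is convex in $\xi$, the mean is unchanged, and $K^N$ is convex by Lemma~\ref{lem:scalar}.
Each $F_k$ is continuous, being a difference of convex functions, and takes values in the next state interval.
Jensen's inequality gives $K^N(\xi)\cx K(\xi)$.

Drive both processes with the same independent uniform variables $\omega_t$:
\[
\xi_{t+1}=q_t(\xi_t,\omega_{t+1}),\qquad \xi^N_{t+1}=F_{t,\lceil N\omega_{t+1}\rceil}(\xi_t^N).
\]
This coupling is feasible for the nested distance.
The map $\xi\mapsto q_t(\xi,\cdot)$ is continuous into $L^1(0,1)$, because $K_t$ is continuous for $W_1$.
Band averages are contractions of $L^1(0,1)$ that converge strongly to the identity.
By induction on $t$, it follows that $\xi_t^N\to\xi_t$ in probability.

Also by induction, $\xi_t^N\cx\xi_t$.
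Indeed, if $f$ is convex and Lipschitz, then $K_tf$ is convex, and
\[
\E f(\xi^N_{t+1})\le\E K_tf(\xi^N_t)\le\E K_tf(\xi_t)=\E f(\xi_{t+1}).
\]
Testing with $(|y|^p-M)^+$ shows that the $|\xi_t^N|^p$ are uniformly integrable.
Hence $\xi_t^N\to\xi_t$ in $L^p$.
\end{proof}

Since $K_t^N\varphi\le K_t\varphi$ for convex $\varphi$, backward induction also shows that the cuts computed for $P^N$ are valid for the original problem.

\section{Higher dimensions}
\label{sec:higher}

When the state moves in a direction $h$, the mass of $K(\xi)$ is carried along by some velocity field.
If $K(\xi)$ has finite support, this field is unique, and is therefore linear in $h$.
A continuous distribution in the plane leaves more freedom, since mass can circulate without changing the law.
Convexity is checked one line at a time, so it may rely on a circulation that is not linear in $h$.
We show that no finite transition can imitate this.

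\subsection{Velocities of finitely many scenarios}

A \emph{test} consists of finitely many triples $(h_k,f_k,g_k)\in\R^n\times\C\times C_c^\infty(\R^d)$ and a function $c\in C_c^\infty(\R^d)$ such that
\begin{equation}\label{eq:test}
\sum_k\Big[\ip{Vh_k}{D^2f_k(y)\,Vh_k}-2\ip{\nabla g_k(y)}{Vh_k}\Big]+c(y)\ge0
\end{equation}
for all $y\in\R^d$ and all $d\times n$ matrices $V$.
A transition \emph{passes} the test if
\begin{equation}\label{eq:pass}
\sum_k\big[\partial^2_{h_k}Kf_k-2\,\partial_{h_k}Kg_k\big]+Kc\ge0
\end{equation}
in the sense of distributions.
Explicitly, for every nonnegative $\psi\in C_c^\infty(\Xi)$,
\begin{equation}\label{eq:weak}
\int\Big\{\sum_k\big[Kf_k\,\partial_{h_k}^2\psi+2Kg_k\,\partial_{h_k}\psi\big]+\psi\,Kc\Big\}\,d\xi\ge0 .
\end{equation}

\begin{lemma}\label{lem:finite}
A finite monotone-convex transition passes every test.
\end{lemma}

\begin{proof}
Let $\xi$ be regular.
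By Lemma~\ref{lem:key}(iii), the linear map $g\mapsto\nabla Kg(\xi)$ depends only on the gradients of $g$ at the successors of $\xi$.
So there are matrices $V(y)$, one for each successor, such that
\[
\partial_hKg(\xi)=\int\ip{\nabla g(y)}{V(y)h}\,K(\xi,dy)\quad\text{for all }g\in C_c^\infty,\ h\in\R^n .
\]
Given $f\in\C$, $h$ and $\varepsilon>0$, let $H$ be as in Lemma~\ref{lem:key}(ii).
Since the successors are finitely many, we can choose $g$ with $\nabla g=HVh$ at each of them.
For this $g$, the inequality of that lemma becomes
\[
\int\ip{Vh}{HVh}\,K(\xi,dy)\le\partial_h^2Kf(\xi)+\varepsilon\,\partial_h^2Kf_*(\xi).
\]
Letting $\varepsilon\to0$ gives $\int\ip{Vh}{D^2f\,Vh}\,K(\xi,dy)\le\partial_h^2Kf(\xi)$.

Now put $V=V(y)$ in~\eqref{eq:test} and integrate against $K(\xi)$.
This proves~\eqref{eq:pass} pointwise at every regular state.
Multiply by $\psi$ and integrate over $\Xi$.
The first-order terms can be integrated by parts, as $Kg_k$ is locally Lipschitz.
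For the others, Fatou's lemma applied to the nonnegative second differences gives
\[
\int\psi\,\partial_{h_k}^2Kf_k\,d\xi\le\int Kf_k\,\partial^2_{h_k}\psi\,d\xi .
\]
This yields~\eqref{eq:weak}.
\end{proof}

\subsection{Passing to the limit}

The nested distance sees a transition only at the states that are visited, and these may be finitely many.
Convexity extends the control to all the other states.

\begin{lemma}\label{lem:limit}
Let $P$ be a three-stage model whose last transition $K$ is convex on $\Xi=\Xi_2$, and whose second-stage law charges every nonempty open subset of $\Xi$.
Let $Q^m$ be three-stage models of the same dimension, whose last transitions $K^m$ are finite and monotone-convex.
If $\mathbf d_1(P,Q^m)\to0$, then $K$ passes every test.
\end{lemma}

\begin{proof}
Let $\Xi^m$ be the domain of $K^m$.
By the definition of $\mathbf d_1$, there are couplings of the second stages such that
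\[
\E\Big[|\xi_2-\zeta_2^m|+W_1\big(K(\xi_2),K^m(\zeta_2^m)\big)\Big]\to0 .
\]
Every ball in $\Xi$ has positive probability, and $K$ is continuous for $W_1$.
By Markov's inequality, every $\xi\in\Xi$ is therefore the limit of points $\xi^m\in\Xi^m$ with $W_1(K^m(\xi^m),K(\xi))\to0$.
In particular, for $f\in\C$, the convex functions $u_m=K^mf$ satisfy $u_m(\xi^m)\to Kf(\xi)$.

Apply this to the vertices of a simplex in $\Xi$ that has $\xi$ in its interior.
For large $m$, a fixed ball around $\xi$ lies in $\Xi^m$, and the $u_m$ are uniformly bounded above on it.
Since $u_m(\xi^m)$ is bounded, the $u_m$ are also uniformly bounded below on a smaller ball, and hence uniformly Lipschitz on a still smaller one.
Thus every compact subset of $\Xi$ lies in $\Xi^m$ for large $m$, and $K^mf\to Kf$ uniformly on it.

The same holds for functions in $C_c^\infty$, which are differences of elements of $\C$.
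By Lemma~\ref{lem:finite}, inequality~\eqref{eq:weak} holds for $K^m$ when $m$ is large, and it passes to the limit.
\end{proof}

\subsection{A transition on an annulus}

Let $n=d\ge2$, and regard $\R^2$ as a coordinate plane of $\R^d$, with polar angle $\theta$.
For $k=1,2,3$, let $e_k$ be the unit vector of angle $\theta_k=2\pi k/3$, so that $e_1+e_2+e_3=0$.
With indices modulo $3$, define for $h\in\R^d$
\[
a_k(h)=\tfrac12\ip{e_k}{h},\qquad \ell_k(h)=\tfrac12\ip{e_{k+1}-e_{k+2}}{h},
\]
and let $w(h)$ be the \emph{median} of the three numbers $\ip{e_k}{h}$.
The median lies between $\ip{e_{k+1}}{h}$ and $\ip{e_{k+2}}{h}$, whose midpoint is $-a_k(h)$.
Therefore
\begin{equation}\label{eq:median}
|w(h)+a_k(h)|\le|\ell_k(h)|,\qquad k=1,2,3 .
\end{equation}
The median will be our nonlinear circulation.

Let $D=\{y\in\R^2:1<|y|<11/10\}$, with area $|D|$.
Choose a smooth partition of unity $\chi_1,\chi_2,\chi_3\ge0$ on the circle, with $\chi_k=1$ on the arc $I_k=\{|\theta-\theta_k|\le\pi/4\}$.
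Put
\[
a(h)=\sum_k\chi_k(\theta)\,a_k(h),\qquad S(h,h')=\sum_k\chi_k(\theta)\,\ell_k(h)\,\ell_k(h') .
\]
By~\eqref{eq:median} and Jensen's inequality, $(w(h)+a(h))^2\le S(h,h)$ on $D$.

Let $z=\zeta(|y|)\nabla\theta$, where $\zeta\in C_c^\infty(1,11/10)$ and $\int\zeta(r)\,dr/r=1$.
Then $\dv z=0$, and for every continuous function $\beta$ of the angle,
\begin{equation}\label{eq:flux}
\int_D\beta(\theta)\ip{z}{\nabla\theta}\,dy=\int_0^{2\pi}\beta\,d\theta .
\end{equation}
Take $b\in C_c^\infty(D)$ equal to $1$ on the support of $z$.
For $\varepsilon\in(0,1]$, define on $D$ the $2\times2$ matrices
\[
A(h,h')=4|D|\,S(h,h')\,zz^\top+\varepsilon\ip{h}{h'}\,b^2I
\]
and the functions
\begin{equation}\label{eq:density}
\rho_\xi=\frac1{|D|}-\dv\big(a(\xi)z\big)+\frac12\dv\dv A(\xi,\xi).
\end{equation}
All divergences are taken in $y\in\R^2$.
Each $\rho_\xi$ has integral one over $D$.

\begin{lemma}\label{lem:annulus}
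For every $\varepsilon\in(0,1]$ there is $r>0$ such that the densities $\rho_\xi$ on $D$ define a convex transition on the ball $\{|\xi|<r\}$ of $\R^d$.
\end{lemma}

\begin{proof}
For small $r$ we have $\rho_\xi\ge1/(2|D|)$.
Fix $h$ and set
\[
j=\big(w(h)+a(h)\big)z-\dv A(\xi,h).
\]
Since $\dv z=0$, differentiating~\eqref{eq:density} in $\xi$ gives
\[
\partial_h\rho_\xi=-\dv j,\qquad\partial_h^2\rho_\xi=\dv\dv A(h,h).
\]
The first term of $A$ is supported where $b=1$, and $\nabla(b^2)=2b\nabla b$.
So $|\dv A(\xi,h)|\le C|\xi||h||b|$ for some constant $C$, and
\[
\frac{jj^\top}{\rho_\xi}\preceq4|D|\,S(h,h)\,zz^\top+4|D|C^2r^2|h|^2b^2I\preceq A(h,h)
\]
as soon as $4|D|C^2r^2\le\varepsilon$.

Let $\varphi(s,y)$ be smooth and convex on $\R\times\R^2$.
Integrating by parts along the line $\xi+sh$, we obtain
\begin{align*}
\frac{d^2}{ds^2}\int_D\varphi\rho\,dy
&=\int_D\Big[\varphi_{ss}\,\rho+2\ip{\nabla_y\varphi_s}{j}+\tr\big(D_y^2\varphi\,A(h,h)\big)\Big]dy\\
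&\ge\int_D\rho\,\ip{v}{D^2\varphi\,v}\,dy\ \ge\ 0,\qquad\text{where }v=(1,j/\rho).
\end{align*}
Polyhedral functions are uniform limits of smooth convex ones, so Lemma~\ref{lem:lines} concludes the proof.
\end{proof}

\subsection{No convex discretization}

We can now prove the main result.

\begin{thm}\label{thm:main}
For every $d\ge2$ there are a three-stage convex model $P$ in dimension $d$, with bounded support, and a number $\delta>0$ such that
\[
\mathbf d_1(P,Q)\ge\delta
\]
for every three-stage model $Q$ in dimension $d$ whose last transition is finite and monotone-convex.
In particular, this holds for every such convex model with finite transitions.
\end{thm}

\begin{proof}
Let $K$ be the transition of Lemma~\ref{lem:annulus}, for a small $\varepsilon$ to be chosen.
In the model $P$, the second stage is uniform on the ball $\{|\xi|<r\}$ whatever the first state is, and the third stage follows $K$.
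Both transitions are convex.
By Lemma~\ref{lem:limit}, it suffices to find a test that $K$ fails.
For our $K$, the left-hand side of~\eqref{eq:pass} is a polynomial in $\xi$, so we only need to make it negative at $\xi=0$.
We use the directions $h_k=e_k$.
Implied constants below do not depend on $\varepsilon$.

\emph{The functions $g_k$.}
Let $\beta_k$ be a smooth function of the angle, with integral one, supported in $\{|\theta-\theta_k|\le1/10\}$.
Since $\beta_k-\beta_3$ has integral zero, there is $g_k\in C_c^\infty(\R^d)$ with $\nabla g_k=(\beta_k-\beta_3)\nabla\theta$ near $\overline D$.
By~\eqref{eq:density} and~\eqref{eq:flux},
\begin{equation}\label{eq:first}
\sum_k\partial_{e_k}Kg_k(0)=\sum_k\int_Da(e_k)\ip{z}{\nabla g_k}\,dy=\sum_k\big[a_k(e_k)-a_3(e_k)\big]=\frac32 .
\end{equation}
Let $\alpha$ be a smooth, compactly supported vector field on $\R^d$ equal to $\beta_3\nabla\theta$ near $\overline D$.
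Put $\alpha_k=\nabla g_k+\alpha$, so that $\alpha_k=\beta_k\nabla\theta$ on $D$.
Because the $e_k$ add up to zero, every matrix $V$ satisfies
\begin{equation}\label{eq:linear}
\sum_k\ip{\nabla g_k}{Ve_k}=\sum_k\ip{\alpha_k}{Ve_k}.
\end{equation}

\emph{The functions $f_k$.}
Let $\phi:\R\to\R$ be smooth, convex and Lipschitz, with $\phi''>0$ exactly on $(9/10,\infty)$.
Let $e_k^\pm$ be the unit vectors of angles $\theta_k\pm1/10$, and set
\[
\phi_k(y)=\phi(\ip{e_k^+}{y})+\phi(\ip{e_k^-}{y}).
\]
Since $\frac{11}{10}\cos(\frac\pi4-\frac1{10})<\frac9{10}$, the Hessian of $\phi_k$ vanishes at the points of $D$ whose angle is not in $I_k$.
Since $\cos\frac15>\frac9{10}$, its restriction to the plane is uniformly positive definite at the points of $D$ where $\beta_k\ne0$.
Define
\[
f_k(y)=\varepsilon^{-1/2}\phi_k(y)+\varepsilon^{1/2}f_*(y)-L\sum_iy_i ,
\]
with $L$ so large that $f_k\in\C$.

On $I_k$ we have $S(e_k,e_k)=\ell_k(e_k)^2=0$, so $A(e_k,e_k)=\varepsilon b^2I$ wherever $D^2\phi_k\ne0$ in $D$.
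With Hessians restricted to the plane, it follows that
\begin{equation}\label{eq:second}
\partial_{e_k}^2Kf_k=\int_D\tr\big(D^2f_k\,A(e_k,e_k)\big)\,dy=O(\varepsilon^{1/2}).
\end{equation}

\emph{The function $c$.}
The Hessian of $f_k$ is positive definite everywhere, so
\[
c=\sum_k\ip{\alpha_k}{(D^2f_k)^{-1}\alpha_k}=\sum_k\max_v\big\{2\ip{\alpha_k}{v}-\ip{v}{D^2f_k\,v}\big\}
\]
belongs to $C_c^\infty(\R^d)$.
The second expression and~\eqref{eq:linear} show that~\eqref{eq:test} holds, so we have a test.
The same expression and $D^2f_k\succeq\varepsilon^{-1/2}D^2\phi_k$ show that $c=O(\varepsilon^{1/2})$ on $D$.

Together with~\eqref{eq:first} and~\eqref{eq:second}, this shows that the left-hand side of~\eqref{eq:pass} at $\xi=0$ equals $-3+O(\varepsilon^{1/2})$.
It is negative for small $\varepsilon$.
\end{proof}

\section{Example}
\label{sec:example}

The transition on the annulus was designed to fail a test.
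We now show that a familiar time-series model fails as well.
First we identify the convex Gaussian transitions.

\begin{thm}\label{thm:gauss}
The transition $K(\xi)=\mathcal N(\mu(\xi),\Sigma(\xi))$ is convex if and only if $\mu$ is affine and $\xi\mapsto\sqrt{\ip{u}{\Sigma(\xi)u}}$ is convex for every $u\in\R^d$.
\end{thm}

\begin{proof}
The image of a convex transition under $y\mapsto\ip uy$ is convex, so necessity follows from Lemma~\ref{lem:scalar}.

For sufficiency we verify~\eqref{eq:coupling}, and we may take $\mu=0$.
Let $\Sigma_0,\Sigma_1,\Sigma_\lambda$ be the three covariances, and write $\sigma_i(u)=\sqrt{\ip u{\Sigma_iu}}$.
By hypothesis, $\sigma_\lambda\le(1-\lambda)\sigma_0+\lambda\sigma_1$.
The covariances of $(1-\lambda)Y_0+\lambda Y_1$, over all jointly Gaussian couplings, form a compact convex set $\mathcal S$.
It suffices to find $\Gamma\in\mathcal S$ with $\Gamma\succeq\Sigma_\lambda$.
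Replacing $\Sigma_0$ by $\Sigma_0+\varepsilon I$ and passing to the limit, we may assume $\Sigma_0\succ0$.

If there were no such $\Gamma$, separation would give $H\succeq0$ with $\tr(H\Gamma)<\tr(H\Sigma_\lambda)$ for all $\Gamma\in\mathcal S$.
By compactness we may take $H\succ0$, and after the change of variables $y\mapsto H^{1/2}y$ we may take $H=I$.

Let $M$ be the symmetric positive semidefinite matrix with $M\Sigma_0M=\Sigma_1$, and consider the coupling $Y_1=MY_0$.
As in~\cite{FC95}, we work in an orthonormal eigenbasis $(u_i)$ of $M$.
Each $\ip{u_i}{Y_1}$ is a nonnegative multiple of $\ip{u_i}{Y_0}$, so the corresponding $\Gamma$ satisfies
\[
\tr\Gamma=\sum_i\big[(1-\lambda)\sigma_0(u_i)+\lambda\sigma_1(u_i)\big]^2\ge\sum_i\sigma_\lambda(u_i)^2=\tr\Sigma_\lambda .
\]
This is a contradiction.
\end{proof}

In a multivariate ARCH(1) model, $\Sigma(\xi)$ is a constant positive semidefinite matrix plus a positive semidefinite matrix of quadratic forms in $\xi$.
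By Theorem~\ref{thm:gauss}, all centered Gaussian models of this kind are convex.
Consider the one built on the matrix
\[
G(\xi)=\begin{pmatrix}
\xi_1^2+\xi_3^2&-\xi_1\xi_2&-\xi_1\xi_3\\
-\xi_1\xi_2&\xi_2^2+\xi_1^2&-\xi_2\xi_3\\
-\xi_1\xi_3&-\xi_2\xi_3&\xi_3^2+\xi_2^2
\end{pmatrix},
\]
where subscripts now denote coordinates.
The biquadratic form
\[
B(h,u)=\ip u{G(h)u}=\sum_{i\bmod3}\big(h_i^2u_i^2+h_i^2u_{i+1}^2-2h_ih_{i+1}u_iu_{i+1}\big)
\]
is due to Choi and Lam~\cite{CL77}, who proved that it is nonnegative and is not a sum of squares.
Stelzer~\cite{St08} used forms of this kind to separate the vec and BEKK parametrizations of multivariate GARCH models.

\begin{thm}\label{thm:arch}
Let $\Omega\succeq0$, $\kappa>0$ and $K(\xi)=\mathcal N(0,\Omega+\kappa G(\xi))$ on $\R^3$.
Let $P$ be the three-stage model whose second stage has a fixed nondegenerate Gaussian law and whose third stage follows $K$.
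Then $P$ is convex, and it is at positive nested distance from the set of three-stage models in dimension three whose last transition is finite and monotone-convex.
\end{thm}

\begin{proof}
Convexity was noted above.
Suppose that the distance is zero.
Then $K$ passes every test, by Lemma~\ref{lem:limit}, and we will deduce that $K$ is constant.

Let $e_1,e_2,e_3$ now be the coordinate vectors.
The form $B$ vanishes at the pairs $(h,u)=(e_i,e_{i-1})$, and at the pairs $(s,s)$ with $s\in\{-1,1\}^3$.
If $\ip u{Vh}=0$ at all these pairs, then $V_{i-1,i}=0$ and $V_{ij}+V_{ji}=0$ for $i\ne j$, so $V$ is diagonal.
Hence the sum of $\ip u{Vh}^2$ over these pairs is at least a positive multiple of $\sum_{i\ne j}V_{ij}^2$.

Next, for $\varepsilon>0$, take the three pairs
\[
h=\varepsilon e_i+e_{i+1},\qquad u=\varepsilon^{-1}e_i+e_{i+1}.
\]
For each of them $B(h,u)=\varepsilon^2$, and $\ip u{Vh}$ equals $V_{ii}+V_{i+1,i+1}$ plus a combination of off-diagonal entries.
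Note that $\sum_i(V_{ii}+V_{i+1,i+1})^2\ge\sum_iV_{ii}^2$ and $(x+x')^2\ge x^2/2-x'^2$.
Multiplying the zeros of $B$ by a large factor, we thus obtain finitely many pairs $(h_k,u_k)$ with
\begin{equation}\label{eq:pairs}
\sum_k\ip{u_k}{Vh_k}^2\ge\frac12\sum_{i,j}V_{ij}^2\quad\text{for all }V,\qquad\sum_kB(h_k,u_k)=3\varepsilon^2 .
\end{equation}

Fix $g\in C_c^\infty(\R^3)$, a unit vector $e$ and $\eta\in\R$.
Let $\phi$ be smooth and Lipschitz, with $0\le\phi''\le1$, and with $\phi''(\ip{u_k}y)=1$ for all $k$ and all $y$ in the support of $g$.
Put $f_k(y)=\phi(\ip{u_k}y)-L\sum_iy_i$, which is in $\C$ for large $L$.
The triples $(h_k,f_k,0)$ and $(e,0,\eta g)$, with $c=2\eta^2|\nabla g|^2$, form a test.
Indeed,~\eqref{eq:test} follows from~\eqref{eq:pairs} on the support of $g$, and is trivial elsewhere.

Since $B(\cdot,u_k)$ is a nonnegative quadratic form, the law of $\ip{u_k}y$ under $K(\xi+sh_k)$ is that of $X+sX'$, for a centered Gaussian pair with $\E X'^2=\kappa B(h_k,u_k)$.
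Hence $\partial_{h_k}^2Kf_k\le\kappa B(h_k,u_k)$, and~\eqref{eq:weak} gives
\[
3\kappa\varepsilon^2\int\psi\,d\xi+2\eta\int Kg\,\partial_e\psi\,d\xi+2\eta^2\int\psi\,K|\nabla g|^2\,d\xi\ge0 .
\]
Let $\varepsilon\to0$, and then $\eta\to0$ from both sides.
We get $\int Kg\,\partial_e\psi\,d\xi=0$ for all $g$, $e$ and $\psi\ge0$.
So $K(\xi)$ does not depend on $\xi$, which is false.
\end{proof}

If $B$ were a sum of squares of bilinear forms, the model would be an affine recursion as in~\eqref{eq:recursion}, and quantizing its noise stage by stage, as in~\cite{CC17}, would preserve convexity.
For the model above, every sufficiently accurate rule that assigns finitely many successors to each state, whether by sampling, K-means or moment matching, makes the cost-to-go function of some linear program nonconvex.
We do not know whether passing all tests is enough for a convex transition to admit convex discretizations.

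\end{document}
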